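# A Weakly Polynomial Pivot Rule for Strongly Monotone Problems with Linear Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a pivot rule for the simplest kind of active-set method, which at each step adds one violated constraint or drops one constraint with a negative multiplier. The rule applies to linearly constrained problems defined by a continuous, strongly monotone map, such as the gradient of a strongly convex function. It sees the map only through the multipliers and slacks of equality-constrained subproblems. For $n$ nonnegative variables and a Lipschitz map with condition number $\kappa$, it reaches relative accuracy $\epsilon$ in $O(n^2\log(n\kappa/\epsilon))$ pivots. For an affine map, $m$ inequalities and integer data with subdeterminants at most $\Delta$, it reaches the exact solution in $O(m^2\log(m\Delta))$ pivots. These counts use centres of gravity. With one more factor of $n$ or $m$, the arithmetic spent choosing pivots is polynomial as well. The iterates may be infeasible. We also show that, for general strongly monotone maps, a feasible method that releases bounds only at critical points cannot always converge unless it may release $\lceil n/2\rceil$ bounds at once. This threshold is exact.

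## 1. Introduction

Consider the problem of finding $x\in R^n$ and $\lambda\in R^m$ such that

$$\textbf{VI}\qquad g(x)=A^\top\lambda,\qquad s=Ax-b\ge 0,\qquad \lambda\ge0,\qquad \lambda^\top s=0. \tag{1}$$

We assume throughout that the system $Ax\ge b$ is feasible, that $g:R^n\to R^n$ is continuous, and that for some $\mu>0$

$$(g(x)-g(x'))^\top(x-x')\ge\mu\|x-x'\|^2\qquad\text{for all }x,x'. \tag{2}$$

When $g$ is a gradient, (1) states the optimality conditions of a strongly convex program. Otherwise it describes an equilibrium problem, and there is no objective function.

An active-set method attacks VI through a sequence of restricted problems, in which some constraints are treated as equations and the rest are ignored. Dembo and Sahi [5] sought simple conditions under which feasible descent methods of this type converge, and they stressed the freedom to change many constraints at once. Their analysis leaves two questions open. How many restricted problems have to be solved? And are large changes in the active set really needed?

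The most economical methods change one constraint at a time, and only when its multiplier or slack has the wrong sign. The least-index rule of this kind is finite for nonnegativity constraints [12, 16], but exponential even on strictly convex quadratic programs [8]. Baligács, Disser and Mosis [2] recently proved that in the abstract version of the problem, where only signs are visible, every algorithm needs superpolynomially many steps.

The purpose of this paper is to show that single changes suffice once magnitudes are used. Our rule needs a number of pivots that is quadratic in the number of constraints and logarithmic in the conditioning and the accuracy (Theorems 3.1, 4.1 and 4.2). It uses no objective function and no linesearch, and it never evaluates $g$ at a point of its own choosing. To our knowledge, no earlier rule of this kind has such a bound on nonlinear problems.

The rule gives up feasibility of the iterates. Theorem 5.1 shows what feasibility costs when $g$ need not be a gradient: a feasible method that releases bounds only at critical points must be able to release half of them at once, merely in order to converge.

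Our bounds are not strongly polynomial. They do not settle the pivot rule problem for the simplex method or for feasible descent methods.

## 2. Background and Notation

Under (2), VI has a unique solution $x^*$, and the same holds when the feasible region is replaced by any nonempty closed convex set [7, Theorem 2.3.3]. We fix a multiplier $\lambda^*$ and write $p^*=(\lambda^*,Ax^*-b)\ge0$. Unmarked norms are Euclidean.

**Definition 2.1 (Regular working sets and their records)**

*A set $W\subseteq\{1,\dots,m\}$ is **regular** if the rows of $A$ indexed by $W$ are linearly independent. The restricted problem $R(W)$ is*

$$A_Wx=b_W,\qquad g(x)=A^\top\lambda,\qquad \lambda_i=0\ \ (i\notin W).$$

*Its unique solution gives the **record** $p=(\lambda,s)\in R^{2m}$, where $s=Ax-b$.*

Adding a violated constraint to a regular set may destroy independence. We then use the linear dependence as the record.

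**Definition 2.2 (Singular working sets and their records)**

*Let $W_0$ be regular, let its record have $s_j<0$, and suppose that $W=W_0\cup\{j\}$ is not regular. Then $W$ is **singular**. Its record is $p=(y,0)$, where $y$ is the unique vector supported on $W$ with $A^\top y=0$ and $y_j=1$.*

For such a $y$ and every $x$,

$$y^\top(Ax-b)=-b^\top y=s_j<0. \tag{3}$$

The second equality follows by taking $x$ to be the solution of $R(W_0)$. Taking a feasible $x$ in (3) shows that $y$ has a negative entry. Removing the index of any negative entry from $W$ leaves a regular set.

Each index $i$ has two positions in a vector $u\in R^{2m}$: a multiplier position and a slack position. Relative to the current working set $W$, we call the multiplier position **basic** if $i\in W$, and the slack position basic otherwise. We write $u_i^B$ for the entry in the basic position and $u_i^N$ for the other entry. The current record always has $p^N=0$.

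**Definition 2.3 (Admissible pivot)**

*A **pivot** on $i$ removes $i$ from $W$ if it is present and adds it otherwise. The pivot is **admissible** if $p_i^B<0$.*

Admissible pivots from a regular set produce only regular and singular sets. A record that allows no admissible pivot is nonnegative. It is therefore regular and solves VI.

For $u=(\lambda,s)$ and $u'=(\lambda',s')$ in $R^{2m}$, put

$$[u,u']=\lambda^\top s'+\lambda'^\top s,\qquad Q(u)=\lambda^\top s=\sum_i u_i^Bu_i^N .$$

For the current record $p$, any vector $u$ and any scalar $\alpha$,

$$[p,u]=\sum_i p_i^Bu_i^N,\qquad Q(u+\alpha p)=Q(u)+\alpha[p,u]. \tag{4}$$

**Lemma 2.1 (Records pair nonpositively)**

*Let each of $p$ and $p'$ be a record or $p^*$. Then $[p,p']\le0$. If exactly one of them is singular, the inequality is strict. If neither is singular, and they belong to the points $x$ and $x'$, then $[p,p']\le-\mu\|x-x'\|^2$.*

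**Proof:**

If neither is singular, then $\lambda^\top s=\lambda'^\top s'=0$, and so

$$[p,p']=-(\lambda-\lambda')^\top(s-s')=-(g(x)-g(x'))^\top(x-x').$$

Now apply (2). If exactly one is singular, apply (3). If both are singular, the pairing is zero.

Q.E.D.

## 3. A Weakly Polynomial Pivoting Framework

By Lemma 2.1, every record $p$ gives a linear inequality $[p,z]\le0$ that is satisfied by $z=p^*$. This suggests locating $p^*$ by cutting planes. The obstacle is that a cutting plane method needs a cut at a point that it prescribes, whereas we may prescribe only a working set. The inequality returned could be of no use.

We will show that a cut at any prescribed positive point can be obtained with at most $m$ admissible pivots.

**Algorithmic Framework #1**

> **START** with a regular set $W$, its record $p$, the cube $K=[0,1]^{2m}$ and a tolerance $\gamma\ge0$.
>
> **(Major Iteration)**
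>
> Let $z$ be the centre of gravity of $K$. Set $u\leftarrow z$ and $J\leftarrow\emptyset$.
>
> > **(Minor Iteration)**
> >
> > **WHILE** $[p,z]<-\gamma$:
> >
> > among the indices $i\notin J$ with $p_i^B<0$, choose one that minimizes $\alpha=u_i^B/(-p_i^B)$;
> >
> > set $u\leftarrow u+\alpha p$ and $J\leftarrow J\cup\{i\}$;
> >
> > pivot on $i$ and replace $p$ by the new record.
>
> **IF** $p\ge0$ **THEN** exit.
>
> **ELSE** set $K\leftarrow\{z'\in K:[p,z']\le[p,z]\}$ and start a new major iteration.

Every cut has $p\ne0$ and passes through an interior point of $K$. Hence $K$ keeps a nonempty interior, and $z$ always lies in the open cube.

When restricted problems are solved exactly we take $\gamma=0$. A positive tolerance is used in Section 4 to allow inexact solutions. The next two propositions cover both cases. They use nothing about records beyond $p^N=0$ and their stated hypotheses.

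**Proposition 3.1 (At most $m$ pivots produce a cut)**

*Suppose that any two records met in a major iteration satisfy $[p,p']\le\gamma^2/(4m)$. Then, whenever the WHILE test holds, some $i\notin J$ has $p_i^B<0$. The major iteration is therefore well defined and makes at most $m$ pivots, all of them admissible.*

**Proof:**

Let $\sigma$ be the sum of the steps $\alpha$ taken so far in this major iteration. We show that the following hold each time the test is made:

1. $u-z$ is a nonnegative combination of records met in this major iteration, with total weight $\sigma$;
2. $u_i^N=0$ for $i\in J$, while $u_i^N>0$ and $u_i^B\ge0$ for $i\notin J$;
3. $Q(u)\le m-\gamma\sigma/2$.

They hold at the start because $z$ lies in the open cube. Suppose that they hold and that $[p,z]<-\gamma$.

Property 2 gives $Q(u)\ge0$, so Property 3 gives $\gamma\sigma\le2m$. By Property 1,

$$[p,u]\le[p,z]+\frac{\sigma\gamma^2}{4m}<-\frac{\gamma}{2}\le0. \tag{5}$$

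On the other hand, (4) and Property 2 give

$$[p,u]=\sum_{i\notin J}p_i^Bu_i^N,$$

and every weight $u_i^N$ in this sum is positive. Hence $p_i^B<0$ for some $i\notin J$.

The resulting step $\alpha$ is nonnegative, so Property 1 persists. Adding $\alpha p$ changes no nonbasic entry of $u$. The ratio test keeps the basic entries outside $J$ nonnegative and makes the chosen one zero. The pivot then turns that zero into a nonbasic entry. This gives Property 2. Property 3 follows from (4) and (5).

Each pivot enlarges $J$, so there are at most $m$ pivots.

Q.E.D.

**Remark 3.1**

For $i\in J$ the entry $u_i^B$ may become negative. This is harmless, because its partner is zero and the pair contributes nothing to $Q(u)$. It is this freedom that lets us pivot on each index at most once per major iteration.

**Proposition 3.2 (Few cuts can miss a given point by a margin)**

*Let $z^*\in[0,1]^{2m}$ and $0<\rho\le1$. Suppose that the records used in the first $k$ cuts all satisfy*

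$$[p,z^*]\le-\gamma-\rho\|p\|_1. \tag{6}$$

*Then $k\le4.4\,m\ln(1/\rho)$.*

**Proof:**

Let $z'$ be a point of the cube with $\|z'-z^*\|_\infty\le\rho$. At each of these cuts the WHILE test has failed, so

$$[p,z']\le[p,z^*]+\rho\|p\|_1\le-\gamma\le[p,z].$$

Thus $z'$ remains in $K$. The set of such points has volume at least $\rho^{2m}$.

Grünbaum's theorem [11] states that a halfspace whose boundary contains the centre of gravity of a convex body contains at most a fraction $1-1/e$ of its volume. Hence $\rho^{2m}\le(1-1/e)^k$, and the bound follows.

Q.E.D.

Together these give our main theorem.

**Theorem 3.1 (Global convergence with a pivot bound)**

*Run Framework #1 with exact records and $\gamma=0$. Let $0<\rho\le1$, and let $\beta>0$ satisfy $\beta\ge\|p^*\|_\infty$. After at most*

$$4.4\,m^2\ln(1/\rho)+m$$

*admissible pivots, the method has met a record with*

$$[p,p^*]\ge-\rho\beta\|p\|_1. \tag{7}$$

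*It reaches the point $x^*$ after finitely many pivots. If the constraints active at $x^*$ are linearly independent, it then exits.*

**Proof:**

Lemma 2.1 supplies the hypothesis of Proposition 3.1, so each major iteration makes at most $m$ pivots.

Put $z^*=p^*/\beta$. A record that violates (7) pairs negatively with $p^*\ge0$, so it cannot cause an exit. It also satisfies (6). By Proposition 3.2, one of the first $\lfloor4.4\,m\ln(1/\rho)\rfloor+1$ major iterations must end with a record that satisfies (7).

By (3), a singular working set determines its record up to a positive factor. Up to such factors there are therefore only finitely many records. For small enough $\rho$, inequality (7) then forces $[p,p^*]=0$. By Lemma 2.1 this record is regular and has $x=x^*$.

Its working set consists of constraints active at $x^*$. If these are independent, the multiplier is unique. Then $p=p^*\ge0$ and the method exits.

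Q.E.D.

**Remark 3.2 (Polynomial work in choosing the pivots)**

Centres of gravity are expensive, and we may use ellipsoids instead. Start with the ball circumscribing the cube. If the current centre lies in the open cube, use it as $z$. Otherwise cut by a coordinate halfspace through the centre that contains the cube, and make no pivot.

In dimension $d=2m$, a central-cut update costs $O(d^2)$ arithmetic operations and square roots. It multiplies the volume by at most $e^{-1/(2d+2)}$ [10, Chapter 3]. The initial volume is at most $d^{d/2}$. The proof of Proposition 3.2 then allows at most $(2d+2)\,d\ln(\sqrt d/\rho)$ cuts.

Theorem 3.1 therefore holds for this variant with $O(m^3\log(2m/\rho))$ pivots. Apart from computing records, it uses $O(m^4\log(2m/\rho))$ operations. The same change applies to both theorems of Section 4.

## 4. Conditions that Guarantee Polynomially Many Pivots

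It remains to express $\rho$ in terms of the data. We discuss two cases:

1. **nonnegativity constraints and a Lipschitz map**, with restricted problems solved inexactly;
2. **general linear constraints and an affine map**, with integer data.

In the first case $A=I$, $b=0$ and $m=n$. Every working set is regular, and it lists the variables held at zero. Let $L$ be a Lipschitz constant of $g$ and put $\kappa=L/\mu$. We divide $g$ by $L$, so that from now on $L=1$ and $\mu=1/\kappa$. We assume $g(0)\ne0$, since otherwise $x^*=0$. Accuracy is measured relative to

$$D=\|g(0)\|/\mu,$$

which is an upper bound on $\|x^*\|$.

The following test has the same form as the forcing sequence test of [5].

**Definition 4.1 ($\eta$-accurate record)**

*Let $x_W=0$, and let $e$ be the vector obtained from $g(x)$ by setting its entries in $W$ to zero. If $\|e\|\le\eta\|g(0)\|$, then $p=(g(x)-e,\,x)$ is an **$\eta$-accurate record** of $W$.*

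**Theorem 4.1 (Lipschitz map ⇒ logarithmic dependence on conditioning)**

*In the setting just described, let $0<\epsilon\le1$. Run Framework #1 from any working set, using $\eta$-accurate records, with*

$$\eta=\frac{\epsilon^2}{16\sqrt{n\kappa}},\qquad \gamma=\frac{\epsilon^2\|g(0)\|}{8}.$$

*After at most*

$$4.4\,n^2\ln\!\left(40\kappa\sqrt n/\epsilon^2\right)+n$$

*admissible pivots, the method has met a point with $\|x-x^*\|\le\epsilon D$. If $x_i^*+g_i(x^*)>2\epsilon D$ for every $i$, then the working set at this point is exactly $\{i:x_i^*=0\}$.*

**Proof:**

Put $\tau=\eta\|g(0)\|$. Consider two records whose points are at distance $r$. The computation in Lemma 2.1 gives

$$[p,p']=-\big(g(x)-g(x')-e+e'\big)^\top(x-x')\le-\mu r^2+2\tau r\le\frac{\tau^2}{\mu}=\frac{\gamma^2}{4n}.$$

So Proposition 3.1 applies.

Next we bound the records. Since $g(x)^\top x=e^\top x$, inequality (2) gives

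$$\mu\|x\|^2\le(g(x)-g(0))^\top x\le(\tau+\|g(0)\|)\,\|x\|.$$

Hence $\|x\|\le2D$ and $\|g(x)\|\le3D$, so that $\|p\|_1\le5\sqrt n\,D$. The same argument with $\tau=0$ gives $\|x^*\|\le D$ and $\|g(x^*)\|\le2D$. Thus $z^*=p^*/(2D)$ lies in the cube.

Now suppose that $r=\|x-x^*\|>\epsilon D$. Since $\tau\le\mu\epsilon D/2$,

$$[p,p^*]\le-\mu r^2+\tau r\le-\mu r^2/2 .$$

It follows that $[p,z^*]<-\mu\epsilon^2D/4=-2\gamma$. Such a record cannot cause an exit. With $\rho=\epsilon^2/(40\kappa\sqrt n)$ we have $\rho\|p\|_1\le\gamma$, so the record satisfies (6). Propositions 3.1 and 3.2 give the pivot bound.

For the last assertion, let $\|x-x^*\|\le\epsilon D$. If $x_i^*>2\epsilon D$, then $x_i>0$ and so $i\notin W$. If $g_i(x^*)>2\epsilon D$, then $g_i(x)>\epsilon D>\tau$ and so $i\in W$.

Q.E.D.

**Remark 4.1**

With exact records, a good iterate can be recognized from the negative part $p^-$ of its record. Lemma 2.1 and $p^*\ge0$ give

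$$\mu\|x-x^*\|^2\le\sqrt5\,D\,\|p^-\|,\qquad \|p^-\|\le\|p-p^*\|\le\sqrt2\,\|x-x^*\|.$$

We turn to the second case. Let $g(x)=Mx+c$, where $x^\top Mx>0$ for all $x\ne0$. The matrix $M$ need not be symmetric. Suppose that $M$, $c$, $A$ and $b$ are integral, and let $\Delta$ be the largest absolute value of a subdeterminant of

$$\begin{pmatrix}M&-A^\top&c\\ A&0&-b\end{pmatrix}. \tag{8}$$

The number $\log\Delta$ is polynomial in the length of the input.

**Theorem 4.2 (Integer data ⇒ exact solution in polynomially many pivots)**

*For such a problem, Framework #1 with exact records and $\gamma=0$ reaches $x^*$ after at most*

$$4.4\,m^2\ln(2m\Delta^4)+m$$

*admissible pivots. If the constraints active at $x^*$ are linearly independent, it then exits. In particular, it exits within this bound on every positive definite linear complementarity problem with integer data, whether or not strict complementarity holds.*

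**Proof:**

For regular $W$, the problem $R(W)$ is a nonsingular linear system whose matrix is a submatrix of (8). Let $\delta$ be its determinant. By Cramer's rule, each $\delta\lambda_i$ is zero or, up to sign, a subdeterminant of (8). The same holds for each $\delta s_j$, as one sees by bordering the system with constraint row $j$ and the last column.

A regular record is therefore an integer vector with entries at most $\Delta$ in absolute value, divided by an integer between $1$ and $\Delta$. Cramer's rule applied to $A^\top y=0$ gives the same description of a singular record.

By Carathéodory's theorem we may choose $\lambda^*$ with support on independent rows. Then $p^*$ is itself a regular record. Consequently, for every record $p$,

$$\|p^*\|_\infty\le\Delta,\qquad \|p\|_1\le m\Delta,$$

and $[p,p^*]$ is either zero or at most $-\Delta^{-2}$.

Apply Theorem 3.1 with $\beta=\Delta$ and $\rho=1/(2m\Delta^4)$. Inequality (7) gives $[p,p^*]\ge-\Delta^{-2}/2$, so $[p,p^*]=0$. The conclusions follow as in the proof of that theorem. In a linear complementarity problem $A=I$, so the active constraints are always independent.

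Q.E.D.

## 5. Relationship to Other Algorithms

For $A=I$, our pivots are those of the Bard-type methods studied by Murty [16], and by Habetler and Kostreva [12] in the nonlinear case. Stickney and Watson [17] showed that the signs of the records of a nondegenerate P-matrix problem orient the cube so that every face has a unique sink. Szabó and Welzl [18] find the sink of any such orientation in $O(1.61^n)$ evaluations. The lower bound of [2] is $n^{\Omega(\log n)}$, even for acyclic orientations and randomized algorithms. Our results do not conflict with that bound, since we use magnitudes and monotonicity, and our counts depend on conditioning.

Short admissible paths have long been known to exist in linear problems [9, 17]. When the data are explicit, one could solve the problem by another method and then follow such a path. Framework #1 does not do this. It has no access to $g$ beyond the records on its own path, and for a nonlinear map those records do not determine $g$.

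Two ingredients have clear precedents. Cutting planes for monotone problems are classical; see Lüthi [13]. They ordinarily require evaluating $g$ at a prescribed point. Ratio tests that remove one entry of an auxiliary vector at a time appear in Megiddo's recovery of an optimal basis from a known optimal solution [14]. The new step is Proposition 3.1. It starts from an arbitrary positive vector and ends with a record that separates this vector from the solution.

Lower bounds valid for every pivot rule are known for feasible active-set methods on nonconvex problems; see Disser and Mosis [6] and Bach, Disser, Huiberts and Mosis [1]. We now show that for strongly monotone maps, feasible methods can fail altogether.

### Methods that Keep the Iterates Feasible

Again let $A=I$ and $b=0$. Call a point $x\ge0$ **critical** if $g_i(x)=0$ whenever $x_i>0$. The following scheme keeps the major iterations of [5], with restricted problems solved exactly and a limit $k$ on the number of released bounds.

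**Algorithmic Framework #2**

> **START** with $x=0$.
>
> **WHILE** $x\ne x^*$ **DO**
>
> > release at most $k$ of the bounds active at $x$;
> >
> > holding all the other active bounds fixed, move to a critical point and **repeat**.

**Theorem 5.1 (The exact threshold for Framework #2)**

*Let $n\ge3$.*

*(a) If $k<\lceil n/2\rceil$, there is an affine, strongly monotone map with $\kappa=O(n^2)$ for which every run of Framework #2 stays at distance at least $3/7$ from $x^*$.*

*(b) If $k\ge\lceil n/2\rceil$, then for every continuous, strongly monotone map some run of Framework #2 reaches $x^*$ in finitely many iterations.*

**Proof:**

(a) Put $h=\lceil n/2\rceil-1$ and $q=2h+1$, so that $q$ equals $n$ or $n-1$. With indices taken modulo $q$, define

$$g_i(x)=x_i+t\,x_{i-1}-1\quad(1\le i\le q),\qquad t=\frac{2}{1+\cos(\pi/q)}\in(1,4/3].$$

If $n$ is even, put $g_n(x)=x_n$.

Since $q$ is odd, the least eigenvalue of the symmetric part of the cyclic block is

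$$1-t\cos(\pi/q)=\tan^2(\pi/2q).$$

The Lipschitz constant is at most $7/3$, so $\kappa=O(n^2)$. The first $q$ entries of $x^*$ equal $1/(1+t)\ge3/7$.

Consider a critical point with a zero among its first $q$ entries. If $x_{i-1}=0<x_i$, then $g_i(x)=0$ forces $x_i=1$. It follows that $g_{i+1}(x)\ge t-1>0$, and hence $x_{i+1}=0$. No two cyclically adjacent entries are positive, so at least $h+1$ of the first $q$ entries vanish.

Since $k\le h$, one of these entries is held at zero throughout the next iteration. By induction from $x=0$, every point visited has a zero among its first $q$ entries.

(b) For $H\subseteq\{1,\dots,n\}$, let $x(H)$ solve the complementarity problem in which the variables in $H$ are fixed at zero. It is a critical point. We use only moves to $x(H)$, where $H$ is the set of bounds being held.

We prove by induction on $n\ge1$ that $x^*$ can be reached from every critical point. For $n=1$ this is immediate.

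Fix a starting point and suppose that $x^*$ cannot be reached. Let $V$ be the set of indices that vanish at some reachable point. It is nonempty, because a positive critical point equals $x^*$.

For $i\in V$, apply the induction hypothesis to the problem with $x_i$ fixed at zero. This shows that $x^i=x(\{i\})$ is reachable. Since $x^i\ne x^*$, we have $g_i(x^i)<0$. We also have $g_j(x^i)\ge0$ for $j\ne i$.

For distinct $i,j\in V$, the equations $x^i_j=0$ and $x^j_i=0$ cannot both hold. If they did, both points would equal $x(\{i,j\})$, although $g_i(x^i)<0\le g_i(x^j)$.

All zeros of $x^i$ lie in $V$. Counting pairs, we find that some $x^i$ has at most

$$1+\left\lfloor\frac{|V|-1}{2}\right\rfloor\le\lceil n/2\rceil\le k$$

zeros. Releasing all of them leads to $x(\emptyset)=x^*$, a contradiction.

Q.E.D.

**Remark 5.1**

The matrix in (a) is the cyclic matrix of Morris [15], with its off-diagonal entry lowered to make it positive definite. The combinatorics of the threshold parallels the result of Biró, Howard, Keller, Trotter and Young [3], in which the same number $\lceil n/2\rceil$ arises for interval partitions of the nonempty subsets of an $n$-element set. The connection between such partitions and abstract pivoting structures is described by Brise and Gärtner [4].

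**Remark 5.2**

The example in (a) has $\kappa=O(n^2)$. For odd $n$, every entry of its solution is at least $3/7$. By Theorem 4.1, Framework #1 finds the optimal working set in $O(n^2\log n)$ single pivots. Framework #2 never finds it, even when it may release $(n-1)/2$ bounds per iteration.

## 6. Summary and Conclusions

The convergence argument has two parts. Monotonicity makes every record a valid cut. A ratio test produces a cut at any prescribed positive point within $m$ admissible pivots. Neither part requires descent, feasibility or a change of more than one constraint at a time. Table 6.1 collects the results.

**Table 6.1 Summary of results for continuous, strongly monotone maps**

| Method | Problem | Result |
|---|---|---|
| Single admissible pivots | $x\ge0$, Lipschitz map | Relative accuracy $\epsilon$ in $O(n^2\log(n\kappa/\epsilon))$ pivots |
| Single admissible pivots | $Ax\ge b$, affine map, integer data | Reaches $x^*$ in $O(m^2\log(m\Delta))$ pivots |
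| The same, with ellipsoids | Either of the above | One more factor of $n$ or $m$; polynomial work in choosing pivots |
| Framework #2, $k<\lceil n/2\rceil$ | $x\ge0$ | No run converges on a certain affine problem |
| Framework #2, $k\ge\lceil n/2\rceil$ | $x\ge0$ | Some run always terminates |

We have not determined the best dependence on the number of constraints or on the conditioning. Our bounds also rely on strong monotonicity, so they do not apply directly to linear programming.
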